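# Critical temperatures for fast rates in learning with dependent observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alquier and Wintenberger (2012) obtained fast rates for a sparse Gibbs estimator whose inverse temperature $\lambda$ depends on unknown mixing coefficients. They asked whether the practical rule $\lambda=n/\widehat{\rm var}(X)$ can be justified. We determine how far $\lambda$ can be raised. We study their estimator with $n^\gamma$ autoregressive lags, for a fixed centred series with short memory (for instance bounded and geometrically $\phi$-mixing), a positive spectral density, and a best linear predictor inside the parameter set. Write $\lambda\sim\beta n/(2\sigma^2)$, where $\sigma^2$ is the linear prediction error. The fast rate holds below, and fails above, a critical value of $\beta$ that does not involve the mixing coefficients: $1+1/(2\gamma)$ for $0<\gamma<1/2$, and $1$ for $1/2<\gamma<1$. Above it, we find the exact exponent of the excess risk in the first case, and its exact asymptotics, a constant times $\sqrt{\log n/n}$, in the second. The practical rule is therefore valid for all these series when $\gamma<1/2$. When $\gamma>1/2$, it is valid if more than half of the variance is linearly predictable, and fails if less than half is. For general dictionaries, no constant multiple of the rule is valid for all uniformly ergodic chains.

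## 1. Intro

Forecasting a time series as well as the best sparse combination of many predictors is a basic task in statistical learning. Alquier and Wintenberger (2012), AW below, showed that a Gibbs estimator does this at a fast rate for bounded series with sufficiently fast $\phi$-mixing. Their theorem requires $\lambda\le cn/\Phi(q)^2$. Here $\Phi(q)$ is an unknown function of the mixing coefficients, which grows at least linearly with the number $q$ of lags.

AW remark that any $\lambda$ of order $n$ gives the same rate. They run their simulations with $\lambda=n/\widehat{\rm var}(X)$, and end by asking for a justification of this rule. It is used again, still as a heuristic, by Alquier, Li and Wintenberger (2013).

Earlier results on the temperature are of two kinds.

- **Sufficient conditions.** With a fixed design and Gaussian noise, $\lambda\le n/(4\sigma^2)$ gives sharp oracle inequalities (Leung and Barron, 2006; Dalalyan and Tsybakov, 2008). A correctly specified likelihood may be raised to any power below one (Bhattacharya, Pati and Yang, 2019), which for Gaussian noise means $\lambda<n/(2\sigma^2)$. For iid data and a finite dictionary, small multiples of $n$ are optimal in expectation (Høgsgaard, Rebeschini and Wegel, 2026).
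- **Negative results.** Lecué and Mendelson (2013) show that low temperatures can be suboptimal for a finite dictionary, but are harmless there under a Bernstein condition. Grünwald and van Ommen (2017) exhibit failures under misspecification. For penalized least squares, Birgé and Massart (2007) identify minimal penalties, below which the selected dimension explodes.

To our knowledge, earlier work gives neither the critical temperature for a general time series nor the risk of the aggregated predictor beyond it. We obtain both for AW's estimator with autoregressive predictors, under the assumptions of Section 2. The series need not be linear, and its innovations need not be martingale differences. The failure that we describe occurs even for bounded iid observations, where the Bernstein condition holds.

The mechanism is related to minimal penalties. The threshold for short windows comes from the same balance as the consistency threshold of the extended BIC (Chen and Chen, 2008). However, selecting spurious lags does not by itself imply poor prediction, since the estimator averages over models. We have to show that this averaging fails. The posterior freezes on the largest spurious correlations, as in the random energy model of Derrida (1981), and the overlap factor $1-\beta^{-1/2}$ in our formula has the form familiar from that model.

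Sections 2 and 3 describe the setting and the estimator. The results are in Section 4 and examples in Section 5. Section 6 concludes. The proofs are in Section 7, with the probabilistic estimates in the appendix.

## 2. The context

### 2.1 The observation

We observe $X_1,\dots,X_n$ from a real, centred, strictly stationary process whose law does not depend on $n$.

**Assumption A.** The autocovariances decay geometrically, the spectral density does not vanish, and for some $C$ the joint cumulants satisfy
$$K_d:=\sum_{t_2,\dots,t_d\in\mathbb Z}|{\rm cum}(X_0,X_{t_2},\dots,X_{t_d})|\le d^{Cd}\qquad(d\ge2).$$

The logarithm of the spectral density is then analytic, so the Wold decomposition reads
$$X_t=\sum_{j\ge1}a_jX_{t-j}+\epsilon_t=\sum_{i\ge0}\psi_i\epsilon_{t-i},$$
with geometrically decaying coefficients and uncorrelated $\epsilon_t$. Put $\sigma^2=\mathbb E\epsilon_0^2$ and $v=\mathbb EX_0^2\ge\sigma^2$.

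Let $s=s_n$ be the least positive integer with $\sum_{j>s}|a_j|\le n^{-2}$. It is always $O(\log n)$, and it is bounded for an autoregression of finite order.

### 2.2 Set of predictors

We use the autoregressive predictors of AW's Example 1, with $q=\lfloor n^\gamma\rfloor$ lags and $0<\gamma<1$. With $N=n-q$, the risk and the empirical risk of $\theta\in\mathbb R^q$ are
$$R(\theta)=\mathbb E\Big(X_0-\sum_{j\le q}\theta_jX_{-j}\Big)^2,\qquad r(\theta)=\frac1N\sum_{t=q+1}^n\Big(X_t-\sum_{j\le q}\theta_jX_{t-j}\Big)^2 .$$
Let $\overline\theta$ minimize $R$. We fix a radius $b>\|a\|_1$.

## 3. Description of the method

Under $\pi_k$, a set $I\subset\{1,\dots,q\}$ of size $k$ is drawn uniformly, and $\theta$ is then uniform on the $\ell_1$ ball of radius $b+1$ in $\mathbb R^I$. AW's prior, posterior and estimator are
$$\pi\propto\sum_{k=0}^q2^{-k}\pi_k,\qquad \hat\rho(d\theta)\propto e^{-\lambda r(\theta)}\pi(d\theta),\qquad\hat\theta=\int\theta\,\hat\rho(d\theta).$$
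We study the excess risk $\mathcal E_n=R(\hat\theta)-R(\overline\theta)$.

As in AW's proof, we integrate over the whole support of $\pi$. Restricting the integrals to $\|\theta\|_1<b$ only replaces $b+1$ by $b$ in Theorem 1(iii) and in the quantity $A$ of Section 7.

## 4. Theoretical results

**Theorem 1.** *Suppose that Assumption A holds, $b>\|a\|_1$, and $\gamma\in(0,1)\setminus\{1/2\}$. Let $\lambda$, which may depend on the data, satisfy $2\sigma^2\lambda/n\to\beta\in(0,\infty)$ in probability. Put*
$$\beta_c=1+\frac1{2\gamma}\quad\text{if }\gamma<\tfrac12,\qquad\qquad\beta_c=1\quad\text{if }\gamma>\tfrac12 .$$

*(i) If $\beta<\beta_c$, there is a constant $C$ such that, with probability tending to one,*
$$\mathcal E_n\le C\,\frac{s\log n}{n}.$$

*(ii) If $\gamma<1/2$ and $\beta>\beta_c$, then*
$$\mathcal E_n=n^{\kappa-1+o_{\mathbb P}(1)},\qquad\kappa=\frac{(\beta-1)\gamma-1/2}{\beta-2}\in(0,\gamma).$$

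*(iii) If $\gamma>1/2$ and $\beta>1$, then*
$$\mathcal E_n=(1+o_{\mathbb P}(1))\,(b+1-\|a\|_1)\,\sigma\sqrt v\;\frac{\sqrt\beta-1}{\beta}\,\sqrt{\frac{(2\gamma-1)\log n}{n}} .$$

For short windows the exponent of the risk is continuous at $\beta_c$. For long windows it jumps from $-1$ to $-1/2$. The critical value itself jumps from $2$ to $1$ as $\gamma$ crosses $1/2$.

The choice $\lambda=cn/\widehat{\rm var}(X)$ corresponds to $\beta=2c\sigma^2/v\le2c$, with equality for iid data. This answers AW's question in the setting of their simulations.

**Corollary 2.** *Under the hypotheses of Theorem 1, take $\lambda=cn/\widehat{\rm var}(X)$.*

1. *If $\gamma<1/2$, then $c=1$ gives the fast rate (i) for every series. No $c>1$ does so for all $\gamma<1/2$.*
2. *If $\gamma>1/2$, then $c=1$ gives the fast rate when $\sigma^2<v/2$, and the slow rate (iii) when $\sigma^2>v/2$. Every $c<1/2$ gives the fast rate for every series, and no $c>1/2$ does.*

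For other dictionaries, the critical temperature can depend on the speed of mixing.

**Proposition 3.** *Let $(X_t)$ be the stationary chain that stays in place with probability $\varrho\in[0,1)$, and otherwise moves to an independent uniform point of $[-1,1]$. Let $g_j(x)=\pm1$ according to the $j$th binary digit of $|x|$. Predict $X_{t+1}$ by $\sum_{j\le p}\theta_jg_j(X_t)$, with $p=\lfloor n^\gamma\rfloor$ and $\gamma\in(0,1)\setminus\{1/2\}$. Then $\overline\theta=0$, and the conclusions of Theorem 1 hold with $a=0$, $s=1$, $v$ replaced by $1$, and $\sigma^2$ replaced by*
$$\frac13\Big(1+\frac{2\varrho^2}{1-\varrho}\Big).$$

**Remark.** This example has one lag and $\phi_r\le\varrho^r$, so AW's theorem gives $O_{\mathbb P}(\log n/n)$ at the temperature that it prescribes. But if $\gamma>1/2$, then for every $c>0$ some $\varrho$ makes the rule $cn/\widehat{\rm var}(X)$ slow. For $c=1$, the iid case $\varrho=0$ suffices. So the assertion in AW's Remark 1 has to be restricted to sufficiently small multiples of $n$.

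## 5. Some examples

### 5.1 Linear models

Consider a causal invertible ARMA process with centred iid innovations, either bounded or Gaussian. It satisfies Assumption A, because $K_d\le|{\rm cum}_d(\epsilon_0)|\,\|\psi\|_1^d$.

AW simulate the models
$$X_t=0.5X_{t-1}+0.1X_{t-2}+\epsilon_t\qquad\text{and}\qquad X_t=0.6X_{t-4}+0.1X_{t-8}+\epsilon_t,$$
for which $\sigma^2/v\approx0.68$ and $\sigma^2/v=0.55$. On both, their rule is fast for $\gamma<1/2$ and slow for $\gamma>1/2$. Their experiments keep $q=20$ fixed, so there is no conflict with what they report.

### 5.2 Non linear models

Every bounded, centred, geometrically $\phi$-mixing process with positive spectral density satisfies Assumption A.

Indeed, order $d$ times and let $g$ be their largest gap. Replacing the variables after this gap by an independent copy annihilates the cumulant. It changes each moment by at most $C^d\phi_g$. By the moment formula for cumulants, the cumulant is therefore at most $d^{Cd}e^{-cg}$ in absolute value. At most $d!(g+1)^{d-1}$ tuples $(0,t_2,\dots,t_d)$ have largest gap $g$, and it remains to sum over $g$.

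## 6. Conclusion

For autoregressive predictors under Assumption A, the inverse temperature in AW's estimator can be raised from order $n/\Phi(q)^2$ to any fixed fraction below one of $\beta_cn/(2\sigma^2)$. Any fixed multiple above one loses a power of $n$.

These results are asymptotic and concern a fixed series. The lower bounds are for this estimator and this prior, and are not minimax bounds. We do not treat the boundaries $\gamma=1/2$ and $\beta=\beta_c$.

## 7. Proof of Theorem 1

We rescale the posterior and collect the properties of the sample in Lemma 1. The rest is deterministic. Lemmas 2 to 4 bound integrals under the prior and lead to (i) and (ii). For (iii), we also compute the posterior inclusion probabilities of the spurious lags.

Write $\ell=\log n$ and $[s]=\{1,\dots,s\}$. The positive constants $c,C$ may change from line to line. Error terms are uniform in $\theta$ and $k$, and $o(k)$ means $k\cdot o(1)$.

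### 7.1 Rescaling

Let $G$ be the correlation matrix of $q$ consecutive observations, and $\|h\|_G^2=h^\top Gh$. The eigenvalues of $G$ lie in $[c,C]$, and $|G_{ij}|\le Ce^{-c|i-j|}$. Put
$$\hat G_{ij}=\frac1{Nv}\sum_{t=q+1}^nX_{t-i}X_{t-j},\qquad z_j=\frac1{\sigma\sqrt{Nv}}\sum_{t=q+1}^n\epsilon_tX_{t-j}.$$
Let $\theta^*=(a_1,\dots,a_s,0,\dots,0)$. To a parameter $\theta$ with support $I$ of size $k$, associate
$$h=\frac{\sqrt{Nv}}\sigma(\theta-\theta^*),\qquad y=\langle z,h\rangle,\qquad m=\|h\|_G .$$
The vector $h$ is supported by $I\cup[s]$, and $\|h\|_1\le C\sqrt n$. So the entries of $G$ with $|i-j|>\ell^2$ contribute $o(1)$ to $m^2$. We use this without further comment.

With $\beta_n=2\sigma^2\lambda/N$, we have $\hat\rho=e^H\pi/Z$, where
$$H=\lambda\big(r(\theta^*)-r(\theta)\big)=\beta_n\big(y-\tfrac12h^\top\hat Gh\big)+o_{\mathbb P}(1).\tag{1}$$
The remainder comes from the coefficients $a_j$ with $j>s$, and is $O_{\mathbb P}(q/n)$. Likewise, with $\hat h=\int h\,d\hat\rho$,
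$$\mathcal E_n=\frac{\sigma^2}N\|\hat h\|_G^2+O(n^{-2}).\tag{2}$$

The unit $\ell_1$ ball of $\mathbb R^k$ has volume $2^k/k!$. In the rescaled coordinates, the prior therefore has density
$$p_k=\Big(\frac{k^2}{q\sqrt n}\Big)^ke^{O(k)}$$
on each support of size $k\ge1$, subject to the $\ell_1$ constraint. Put $A=(b+1-\|\theta^*\|_1)\sqrt{Nv}/\sigma$. The constraint holds when $\|h\|_1<A$, and it implies
$$\|h\|_1\le A+2\sqrt s\,\|h\|_2.\tag{3}$$

Let $\mathcal N$ be standard normal and $\Psi(t)=\mathbb P(|\mathcal N|>t)$. When $\gamma>1/2$, define $\alpha$, $k_*$, $T$ and $x_j$ by
$$\alpha=\sqrt\beta,\qquad k_*=\Big\lfloor\frac{\alpha A}{\sqrt{(2\gamma-1)\ell}}\Big\rfloor,\qquad q\Psi(T)=k_*,\qquad x_j=T(|z_j|-T).$$
Then $T^2\sim(2\gamma-1)\ell$.

**Lemma 1.** *The following inequalities hold with probability tending to one, and the limits hold in probability.*

*(a) $\|\hat G-G\|_{\rm op}\le n^{-c}$.*

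*(b) There are $Y_1,\dots,Y_q\ge0$ with $\sum_je^{Y_j/2}\le qn^{o(1)}$ such that, for all $h\in\mathbb R^q$,*
$$\langle z,h\rangle^2\le\|h\|_G^2\sum_{j:h_j\ne0}Y_j .$$

*(c) For $0<x<\gamma$, the number of $j$ with $z_j^2>2(\gamma-x)\ell$ is $n^{x+o(1)}$. Also, $q^{-1}\sum_jg(|z_j|)\to\mathbb Eg(|\mathcal N|)$ for every continuous $g$ with $g(t)=O(e^{c't^2})$ for some $c'<1/2$.*

*If $\gamma>1/2$, then moreover:*

*(d) $k_*^{-1}\sum_jg(x_j)\to\int_{\mathbb R} g(x)e^{-x}dx$ for every continuous $g$ that has polynomial growth at $+\infty$ and is $O(e^{c'x})$ at $-\infty$ for some $c'>1$.*

*(e) For some $\delta_0>0$, at most $n^{1/2-c}$ pairs satisfy $0<|i-j|\le2\ell^2$ and $\min(|z_i|,|z_j|)>(1-\delta_0)T$.*

The proof is in the appendix. Every subsequence has a further subsequence along which these statements, the expansion (1) and $\beta_n\to\beta$ hold almost surely. Countably many $x$ and $g$ suffice for this. We may therefore treat all of them as deterministic.

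Write $Y_I=\sum_{j\in I}Y_j$. By (b), $z_j^2\le Y_j\le2\ell$, and
$$\sum_{|I|=k}e^{Y_I/2}\le\frac{(qn^{o(1)})^k}{k!}\le\Big(\frac qk\Big)^kn^{o(k)}.\tag{4}$$

### 7.2 Integrals under the prior

For $\alpha_0,\beta_0>0$, put
$$H_0=\alpha_0y_+-\frac{\beta_0}2m^2,\qquad\eta=\frac{\alpha_0^2}{\beta_0},\qquad f_\eta(x)=(\eta-1)_+(\gamma-x)-\Big(\frac12-x\Big).$$

**Lemma 2.** *The following bounds hold uniformly for $(\alpha_0,\beta_0)$ in compact subsets of $(0,\infty)^2$. A support $I$ of size $k=n^x\ge1$ contributes at most*
$$p_k\,e^{\eta Y_I/2}\,n^{o(k)+O(s)}$$
*to $\int e^{H_0}d\pi$. All supports of that size together contribute at most $n^{k(f_\eta(x)+o(1))+O(s)}$. The empty support contributes at most $n^{O(s)}$.*

*Proof.* By (b), $y_+\le m(Y_I+2s\ell)^{1/2}$. Maximizing over $m$ gives
$$H_0+\frac{\beta_0m^2}{2\ell}\le\frac{\eta Y_I}2+O(k+s\ell).$$
The Lebesgue integral of $e^{-\beta_0m^2/(2\ell)}$ over the coordinates in $I$ is at most $(C\ell)^{k/2}=n^{o(k)}$. This proves the first and last claims. By (4), $\sum_{|I|=k}e^{\eta Y_I/2}\le(q/k)^{k\max(\eta,1)}n^{o(k)}$, which gives the second. ∎

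By (1) and (a), the same bounds hold for $H$, with $\eta=\beta$.

**Lemma 3.** *We have $Z\ge n^{-Cs}$. If $k=n^{x+o(1)}$ with $0<x<\gamma$, $\tau\asymp\sqrt\ell$ and $k(\tau+2)\le A$, then*
$$\log Z\ge k\Big[\beta\tau\sqrt{2(\gamma-x)\ell}-\frac{\beta\tau^2}2+\Big(2x-\gamma-\frac12\Big)\ell+o(\ell)\Big].$$

*Proof.* For the first bound, integrate over the support $[s]$ with $h\in[0,1/n]^s$.

For the second, apply (c) with exponents slightly larger than $x$. It provides a set $J$ of $k$ lags with $z_j^2\ge2(\gamma-x-o(1))\ell$, more than $\ell^2$ apart from each other and from $[s]$. Integrate over the support $J\cup[s]$, with $h_j\,{\rm sign}(z_j)\in[\tau,\tau+1]$ on $J$ and $h_j\in[0,1/n]$ on $[s]$. On this set $\|h\|_1<A$ and $m^2\sim k\tau^2$. Its prior mass is $p_{k+s}n^{-s}$. ∎

**Lemma 4.** *For fixed $\alpha_0,\beta_0$ with $\eta<\beta_c$, we have $\int e^{H_0}d\pi\le n^{Cs}$.*

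*Proof.* If $\gamma<1/2$, the affine function $f_\eta$ is negative at $0$ and at $\gamma$. We sum the bound of Lemma 2 over $k$.

Let $\gamma>1/2$, so that $\eta<1$. Lemma 2 handles $k\le n^{1/4}$. Because of the weights $2^{-k}$, it is enough to prove that
$$\int e^{\alpha_0y-\beta_0m^2/2}d\pi_k\le e^{o(k)}\qquad(k>n^{1/4}).\tag{5}$$
For $k\ge\ell\sqrt n$ this follows from $|y|\le C\sqrt{n\ell}$. Assume now $n^{1/4}<k<\ell\sqrt n$.

Put $g(z,u)=\cosh(\alpha_0uz)e^{-\beta_0u^2/2}$. Then
$$\sup_{u\ge0}\frac1q\sum_jg(z_j,u)\le1+o(1).\tag{6}$$
Indeed, by (c) and the monotonicity of $\cosh$, the average converges to $e^{(\alpha_0^2-\beta_0)u^2/2}\le1$ uniformly on compact sets. For large $u$, fix $\beta_1\in(\alpha_0^2,\beta_0)$ and use (c) with
$$g(z,u)\le e^{\alpha_0^2z^2/(2\beta_1)}e^{-(\beta_0-\beta_1)u^2/2}.$$

Split $I=I_1\cup I_2$, where $I_1$ consists of the lags more than $\ell^2$ away from $[s]$ and from the rest of $I$. Let $i=|I_2|$. By (b), the exponent in (5) is at most
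$$\sum_{j\in I_1}\Big(\alpha_0z_jh_j-\frac{\beta_0}2h_j^2\Big)+\frac{\eta Y_{I_2}}2+O(s\ell).$$
Under $\pi_k$, the signs of the coefficients are uniform and independent of the magnitudes. The magnitudes are exchangeable, with a law that does not depend on $I$. So, by (6), the expectation of the exponential of the first sum, added over all sets $I_1$ of size $k-i$, is at most $q^{k-i}e^{o(k)}/(k-i)!$. Since $\binom qk=q^ke^{o(k)}/k!$, the integral in (5) is at most
$$e^{o(k)}\sum_{i=0}^k\Big(\frac kq\Big)^i\sum_{I_2:\,|I_2|=i}e^{\eta Y_{I_2}/2}.$$

List a possible set $I_2$ in increasing order, preceded by $0$. An element more than $2\ell^2$ from its predecessor must be within $\ell^2$ of its successor. There are at most $i/2$ such elements, so there are at most $(q/i)^{i/2}n^{o(i)}$ possible sets $I_2$. By Hölder's inequality and (4), the inner sum is at most $(q/i)^{i(1+\eta)/2}n^{o(i)}$.

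As $q/i\ge n^c$, each term with $i\ge1$ is at most $(kn^{-c}/i)^i\le\exp(kn^{-c})$. This proves (5). ∎

### 7.3 Proof of (i)

Choose $\alpha_0>\beta>\beta_0$ with $\eta<\beta_c$. By (1) and (a), $H+cm^2\le H_0+1$. Lemmas 3 and 4 give $\int e^{cm^2}d\hat\rho\le n^{Cs}$. By Jensen's inequality, $\|\hat h\|_G^2\le Cs\ell$, and (2) concludes. ∎

From now on, a set is *negligible* if its posterior mass is $O(n^{-2})$. Such a set contributes $O(n^{-3/2})$ to $\hat h$ in $\ell_1$ norm. The *weight* of a set is the integral of $e^H$ over it under $\pi$.

### 7.4 Proof of (ii)

Here $\beta>2$ and $f_\beta(x)=(\beta-2)(\kappa-x)$. Apply Lemma 3 with $0<x<\kappa$ and $\tau=\sqrt{2(\gamma-x)\ell}$. It gives $\log Z\ge k\ell(f_\beta(x)+o(1))$, and so
$$\log Z\ge n^{\kappa-o(1)}.$$
In particular, every set of weight $O(n)$ is negligible.

Fix a small $\delta>0$. By Lemma 2, off a negligible set $k=n^x$ with $|x-\kappa|\le\delta^3$. We may also assume $m^2\le100k\ell$, since otherwise (b) gives $y\le m^2/5$ and $H\le1$. Thus $\|\hat h\|_G^2\le n^{\kappa+\delta}$.

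For the lower bound, let
$$S=[s]\cup\{j:Y_j>2(\gamma-\kappa-\delta)\ell\}.$$
By (b), $|S|\le n^{\kappa+2\delta}$. We discard two more sets.

First suppose that $|I\setminus S|\ge\delta k$. Bound $Y_{I\cap S}$ by (4) and the other $Y_j$ by the definition of $S$. This gives $Y_I/2\le k\ell(\gamma-x-\delta^2/2)$. Write $e^{\beta Y_I/2}=e^{(\beta-1)Y_I/2}e^{Y_I/2}$ and use Lemma 2 and (4). For each $k$, these supports have weight at most
$$n^{k(f_\beta(x)-(\beta-1)\delta^2/2+o(1))}\le1 .$$

Next, on each support the set $\{m^2\le100k\ell\}$ has volume at most $(C\ell)^{k/2}$. Its prior mass over all supports of size $k$ is therefore at most $n^{-k(1/2-\gamma-o(1))}$. With $c_1=(1/2-\gamma)/(2\beta)$, the part of it where $y\le c_1k\ell$ has weight at most $1$.

On what remains, for small $\delta$,
$$\sum_{j\in S}z_jh_j\ge c_1k\ell-\sqrt{2\delta k\ell}\,\|h\|_2\ge(c_1-C\sqrt\delta)k\ell\ge n^{\kappa-\delta}.$$
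The left side is linear in $h$, and $S$ does not depend on $h$. Averaging and applying the Cauchy–Schwarz inequality gives
$$\|\hat h\|_2^2\ge\frac{n^{2\kappa-2\delta}}{8\ell|S|}\ge n^{\kappa-5\delta}.$$
Let $\delta\to0$ and use (2). ∎

### 7.5 Proof of (iii)

Here $\alpha>1$. Put $\Lambda=TA\asymp\sqrt{n\ell}$, so that $k_*T^2\sim\alpha\Lambda$. By (2), we must show that
$$\|\hat h\|_G^2\sim\frac{\alpha-1}{\alpha^2}\Lambda .\tag{7}$$

**Step 1: the values of $y$ and $m$.** Lemma 3 with $k=k_*$, $x=1/2$ and $\tau=A/k_*-2\sim T/\alpha$ gives
$$\log Z\ge(\beta-\alpha+o(1))\Lambda.\tag{8}$$
Since $|y|\le C\Lambda$ everywhere, the sets $\{k>\ell\sqrt n\}$ and $\{m^2>C'\Lambda\}$ are negligible for large $C'$. We discard them. Then (3), and (d) with $g(x)=x_+^2$, give
$$\|h\|_1\le(1+o(1))A,\qquad\sum_j(|z_j|-T)_+|h_j|\le\frac{C\sqrt{k_*\Lambda}}T=O(\Lambda/\ell).\tag{9}$$
Hence $y\le(1+o(1))\Lambda$.

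Fix $\alpha_0>0$. By Lemma 4 with $\beta_0\downarrow\alpha_0^2$, the prior integral of $\exp(\alpha_0y-\alpha_0^2m^2/2)$ over the remaining set is at most $e^{o(\Lambda)}$. Subtract this exponent from $H$ and compare with (8). Off a negligible set,
$$(\beta-\alpha_0)y-\tfrac12(\beta-\alpha_0^2)m^2\ge(\beta-\alpha-o(1))\Lambda .$$
The choice $\alpha_0=\alpha$ gives $y\sim\Lambda$. The choices $\alpha_0=\alpha\pm\delta$ then place $m^2/\Lambda$ between $2/(2\alpha+\delta)-o(1)$ and $2/(2\alpha-\delta)+o(1)$. So, off a negligible set,
$$y\sim\Lambda,\qquad m^2\sim\Lambda/\alpha,\qquad H\sim(\beta-\alpha/2)\Lambda.\tag{10}$$

**Step 2: the shape of a posterior draw.** Let $\delta_n\to0$ so slowly that $1/\ell$ and the relative errors in (9) and (10) are $o(\delta_n)$. Call $j$ *high* if $|z_j|>(1-\delta_n)T$. By (d) with $g(x)=\min(1,e^{2x})$, there are at most $n^{1/2+o(1)}$ high lags.

Let $\mathcal P$ be the set of high lags $j>2\ell^2$ that have no other high lag within distance $2\ell^2$. By (e), it contains all but $n^{1/2-c}$ of the high lags. The *cells* $[j-\ell^2,j+\ell^2]$, $j\in\mathcal P$, are disjoint and avoid $[s]$. Let $U$ be the set of lags in their union.

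For $k\le\ell\sqrt n$ and $i=\lceil(1+\delta)k_*\rceil$,
$$\pi_k(|I\cap U|\ge i)\le\binom ki\Big(\frac{|U|}q\Big)^i\le e^{-(1+\delta-o(1))\alpha\Lambda/2}.$$
Together with (8) and (10), this shows that, off a negligible set,
$$|I\cap U|\le(1+o(1))k_*.\tag{11}$$

Let $J_0=\{j\in\mathcal P:z_jh_j>0\}$. By Cauchy–Schwarz, the high lags outside $\mathcal P$ contribute $O(\Lambda/\ell)$ to $y$. So (9) gives
$$y\le T\|h\|_1-\delta_nT\sum_{j\notin J_0}|h_j|+O(\Lambda/\ell).$$
Therefore $\sum_{j\notin J_0}|h_j|=o(A)$ and $\sum_{j\in J_0}|h_j|\sim A$.

Put $\tilde h_j=(T/\alpha)\,{\rm sign}(z_j)\mathbf 1_{j\in J_0}$. We have $\|G\tilde h\|_\infty\le CT$, and $(G\tilde h)_j=\tilde h_j+o(1)$ on $J_0$. Hence $h^\top G\tilde h\sim\Lambda/\alpha$. By (11), $\|\tilde h\|_G^2\le(1+o(1))\Lambda/\alpha$. Expanding the square and using (10), we obtain
$$\|h-\tilde h\|_G^2=o(\Lambda),\qquad\text{and so}\qquad|J_0|\sim k_* .$$

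Let $\delta_n'\to0$ slowly. Define $J=J(h)$ as the set of $j\in\mathcal P$ such that $j$ is the only element of $I$ in its cell and $|h_j-(T/\alpha)\,{\rm sign}(z_j)|\le\delta_n'T$. Let $h'$ be $h$ with its coordinates in $J$ set to zero. The last display and (11) give $|J_0\setminus J|=o(k_*)$. Thus, off a negligible set,
$$|J|\sim k_*,\qquad|{\rm supp}(h')\cap U|=o(k_*),\qquad\|h'\|_2^2=o(\Lambda).\tag{12}$$

**Step 3: the inclusion probabilities.** Under $\hat\rho$, condition on $h'$ and on the multiset of magnitudes $\{|h_j|:j\in J\}$. Property (12) depends only on these data, and we assume it. All estimates below are uniform in the data. Let $k'=|J|$, and let $\mathcal P'$ consist of the $j\in\mathcal P$ whose cells avoid ${\rm supp}(h')$. Then $|\mathcal P\setminus\mathcal P'|=o(k_*)$.

The compatible vectors $h$ are exactly those obtained by placing the magnitudes at distinct lags of $\mathcal P'$, with the signs of the $z_j$. The corresponding parameters have the same support size and the same $\ell_1$ norm, hence the same prior density. Their conditional probabilities are thus proportional to $e^H$.

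By (a) and the separation of the lags, $h^\top\hat Gh$ varies by $o(k_*)$ among these vectors. Also
$$\beta_n|h_j||z_j|=\beta_nT|h_j|+(\alpha+o(1))x_j\qquad(j\in J).$$
So the conditional law $Q$ of $J$, on the subsets of $\mathcal P'$ of size $k'$, satisfies
$$Q(J)\propto\exp\Big(\alpha\sum_{j\in J}x_j+\Delta(J)\Big),\qquad|\Delta|\le o(1)\,W,\qquad W(J)=\sum_{j\in J}(1+|x_j|).$$

Let $F(x)=1/(1+e^{-\alpha x})$. Apart from $o(k_*)$ exceptions, the lags outside $\mathcal P'$ have $x_j\le-\delta_nT^2\to-\infty$. So (d) gives, for fixed $\mu$ and $i=1,2$,
$$\frac1{k_*}\sum_{j\in\mathcal P'}F(x_j-\mu)^i\to e^{-\mu}\int F(x)^ie^{-x}dx=\frac{e^{-\mu}}\alpha\,{\rm B}\Big(\frac1\alpha,\,i-\frac1\alpha\Big),\tag{13}$$
where ${\rm B}$ is the beta function. Let $\mu_0$ make the limit equal to $1$ for $i=1$. For $i=2$ the limit is then $1-1/\alpha$.

Choose $\mu$ so that the numbers $F_j=F(x_j-\mu)$, $j\in\mathcal P'$, sum to $k'$. By (13) and monotonicity, this is possible, $\mu\to\mu_0$, and
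$$\sum_{j\in\mathcal P'}|F_j-F(x_j-\mu_0)|=o(k_*).$$

Let $\nu$ be the law that includes each $j\in\mathcal P'$ independently with probability $F_j$. An integer mean of a sum of independent Bernoulli variables is a mode (Darroch, 1964). So $\nu(|J|=k')\ge1/(q+1)$. Let $\nu'$ be $\nu$ conditioned on this event. Then $Q\propto e^\Delta\nu'$, and Jensen's inequality bounds the Kullback divergence:
$$\mathcal K(Q,\nu)\le o(1)\big(Q[W]+\nu'[W]\big)+\log(q+1).$$
With $c_2=(\alpha-1)/2$, (d) gives
$$\log\nu[e^{c_2W}]\le C\sum_{x_j\le0}e^{(\alpha-c_2)x_j}+c_2\sum_{x_j>0}(1+x_j)\le Ck_* .$$
The Donsker–Varadhan inequality $Q[g]\le\mathcal K(Q,\nu)+\log\nu[e^g]$, applied to $Q$ and to $\nu'$, now gives
$$c_2Q[W]\le\mathcal K(Q,\nu)+Ck_*,\qquad\nu'[W]\le Ck_*.$$
Hence $\mathcal K(Q,\nu)=o(k_*)$. Since $\nu$ is a product measure, this divergence dominates the sum of the marginal divergences. By Pinsker's inequality,
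$$\sum_{j\in\mathcal P'}\big(Q(j\in J)-F_j\big)^2=o(k_*).$$

**Step 4: the posterior mean.** By Step 3, (12) and the definition of $J$, the conditional mean of $h$ is within $o(\sqrt\Lambda)$, in Euclidean norm, of the vector
$$\bar h_j=\frac T\alpha\,{\rm sign}(z_j)\,F(x_j-\mu_0)\,\mathbf 1_{j\in\mathcal P}.$$
This vector does not depend on the conditioning, so $\|\hat h-\bar h\|_2=o(\sqrt\Lambda)$. By (13),
$$\|\bar h\|_G^2\sim\frac{T^2}{\alpha^2}\Big(1-\frac1\alpha\Big)k_*\sim\frac{\alpha-1}{\alpha^2}\Lambda.$$
This proves (7), and Theorem 1. ∎

### 7.6 Proof of Proposition 3

The variables $g_j(X_0)$ are independent uniform signs, so $G$ is the identity. The $g_j$ are even, so $\mathbb E[X_1g_j(X_0)]=0$ and $\overline\theta=0$. Take $N=n-1$ and
$$z_j=\frac1{\sigma\sqrt N}\sum_{t<n}X_{t+1}g_j(X_t),$$
and let $\hat G$ be the empirical Gram matrix of the $g_j$. Then (1) and (2) hold without remainders. It remains to check Lemma 1, with $p$ in place of $q$.

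Put $M_{ij}=\mathbb E[X_0^2g_i(X_0)g_j(X_0)]$. This equals $1/3$ for $i=j$, and is $O(2^{-i-j})$ otherwise. The covariance of $X_1g_i(X_0)$ and $X_{t+1}g_j(X_t)$ is $\varrho M_{ij}+(1-\varrho)\mathbf 1_{i=j}/3$ for $t=0$, and $\varrho^{t+1}M_{ij}$ for $t\ge1$. Hence
$${\rm Cov}(z_i,z_j)=\mathbf 1_{i=j}+O(2^{-i-j}+1/n).$$
The gap argument of Section 5.2 gives the cumulant bound (14) below. The appendix proof of (b) to (e) therefore applies with $w=z$. The extra $O(1/n)$ is below all the tolerances used there.

For (a), condition on the lengths of the runs of the chain. With probability tending to one they are all at most $\ell^2$. Then $\hat G-G$ is a sum of independent centred symmetric matrices. Their norms, and the norm of the sum of their second moments, are at most $V=p\ell^2/N$. The matrix Bernstein inequality (Tropp, 2012) gives $\mathbb P(\|\hat G-G\|_{\rm op}>t)\le2pe^{-t^2/(3V)}$ for $t\le1$, which proves (a). ∎

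## Appendix. Cumulants, Gaussian tails and the proof of Lemma 1

The tools here are classical. For the cumulant method, see Brillinger (1981) and Saulis and Statulevičius (1991). For the Toeplitz argument, see Xiao and Wu (2012).

**Lemma 5.** *Let each of $S_1,\dots,S_d$, $d\ge2$, have the form $\sum_{t,t'}e_{tt'}\xi_t\xi'_{t'}$, with $\xi,\xi'\in\{X,\epsilon\}$ and $|e_{tt'}|\le1$. Suppose that each array $e$ has at most $n$ nonzero rows, and at most $L$ nonzero entries in each row and column. Then*
$$|{\rm cum}(S_1,\dots,S_d)|\le d^{Cd}\,nL^{d-1}.$$

*Proof.* As $\epsilon$ is a summable filter of $X$, the bound on $K_d$ extends to joint cumulants of $X$ and $\epsilon$. We use the Leonov–Shiryaev formula (Brillinger, Theorem 2.3.2). It expresses the cumulant of $d$ products of two factors as a sum of products of cumulants, over the partitions of the $2d$ factors that connect all $d$ pairs. Singletons contribute zero, so there are at most $d$ blocks.

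Start with a block containing a row index $t$. Order the other blocks so that each contains a factor whose partner lies in an earlier block. Now sum over the times, last block first. The distinguished factor of a block $B$ has at most $L$ possible times, or $n$ for the first block. The sum over its other times is at most $|B|^{C|B|}$. There are at most $(2d)^{2d}$ partitions. ∎

Put $w_j=(\sigma^2\sqrt N)^{-1}\sum_{t=q+1}^n\epsilon_t\epsilon_{t-j}$. Let the coordinates of a vector $\xi$ be linear combinations of boundedly many $z_j$ or $w_j$, with bounded coefficients. They are centred, and Lemma 5 with $L=1$ gives
$$|{\rm cum}(\xi_{i_1},\dots,\xi_{i_d})|\le d^{Cd}n^{1-d/2}\qquad(d\ge2).\tag{14}$$
Since $\epsilon_t$ is uncorrelated with the past, expanding fourth moments gives
$$|{\rm Cov}(z_i,z_j)-G_{ij}|+|{\rm Cov}(w_i,w_j)-\mathbf 1_{i=j}|\le E_{ij},\qquad\sum_{i,j\ge1}E_{ij}<\infty.\tag{15}$$
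Here $E_{ij}$ is a constant times $\sum_t\big(|{\rm cum}(\epsilon_0,X_{-i},\epsilon_t,X_{t-j})|+|{\rm cum}(\epsilon_0,\epsilon_{-i},\epsilon_t,\epsilon_{t-j})|\big)$.

**Lemma 6.** *Let $\xi$ be centred, of dimension one or two, with covariance $V$, and suppose that it satisfies (14). The following hold uniformly for $0\le t\le3\sqrt\ell$.*

1. *In dimension one, $\mathbb P(|\xi|>t)\le Ce^{-t^2/(2V')}$ whenever $V'\ge\max(V,1/2)$.*
2. *If $V={\rm Id}+O(\ell^{-4})$, then $\mathbb P(|\xi_1|>t)\sim\Psi(t)$. In dimension two, also $\mathbb P(|\xi_1|>t,|\xi_2|>t)\le(1+o(1))\Psi(t)^2$.*

*Proof.* We first show that, for complex $\zeta$ with $|\zeta|\le\ell$,
$$\mathbb E\big[e^{\zeta\cdot\xi}\mathbf 1_{|\xi|\le\ell^2}\big]=\exp\big(\tfrac12\zeta^\top V\zeta+O(n^{-1/3})\big)+O(e^{-\ell^2}).\tag{16}$$
Let $M=\lceil\ell^4\rceil$ and $K(\zeta)=\sum_{d=2}^{2M}{\rm cum}_d(\zeta\cdot\xi)/d!$. By (14), $K(\zeta)=\zeta^\top V\zeta/2+O(n^{-1/3})$ for $|\zeta|\le\ell^3$. Up to order $2M$, the Taylor coefficients of $u\mapsto e^{K(u\zeta)}$ are $\mathbb E(\zeta\cdot\xi)^d/d!$.

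Cauchy's inequality with unit $\zeta$ and radius $\sqrt d$ gives $\|\xi\|_{L^d}\le C\sqrt d$ for $d\le2M$. So $\mathbb P(|\xi|>\ell^2)\le e^{-c\ell^4}$.

Let $P_M$ be the Taylor polynomial of degree $M$ of the exponential. For $|\zeta|\le\ell$, Cauchy's inequality with radius $2$ gives
$$|\mathbb EP_M(\zeta\cdot\xi)-e^{K(\zeta)}|\le2^{-M}e^{C\ell^2}.$$
On $\{|\xi|\le\ell^2\}$, the difference between $P_M(\zeta\cdot\xi)$ and $e^{\zeta\cdot\xi}$ is at most $2^{-M}$. The moment bounds give $\|P_M(\zeta\cdot\xi)\|_{L^2}\le e^{C\ell^2}$, so the complement contributes at most $e^{-c\ell^4}$. This proves (16). Part 1 follows by Chernoff's bound.

For bounded $t$, part 2 follows from the central limit theorem implied by (16). Suppose that $t\to\infty$. There are integrable functions
$$g^-(x)\le e^{-x}\mathbf 1_{x>0}\le g^+(x)$$
with compactly supported Fourier transforms and with integrals arbitrarily close to $1$ (Graham and Vaaler, 1981). By Fourier inversion and (16),
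$$\mathbb E\big[e^{t(\xi_1-t)}g^\pm(t(\xi_1-t))\mathbf 1_{|\xi|\le\ell^2}\big]=\int\widehat{g^\pm}(u)\,e^{-t^2(1+u^2)/2}(1+o(1))\frac{du}{2\pi}=\Big(\int g^\pm+o(1)\Big)\frac{e^{-t^2/2}}{t\sqrt{2\pi}} .$$
These two quantities enclose $\mathbb P(\xi_1>t,|\xi|\le\ell^2)$. In dimension two, use the product of the majorants. Finally, sum over the signs. ∎

### Proof of Lemma 1

**(a)** Extend the sample by zeros and let $t$ range over $\mathbb Z$ in the definition of $\hat G$. This gives a Toeplitz matrix $\tilde G$.

The norm of $\tilde G-G$ is at most the supremum of its symbol, a trigonometric polynomial of degree less than $q$. At each frequency, the symbol has mean $O(q/n)$. By Lemma 5 with $L=2q$, its cumulant of each fixed order $d\ge2$ is $O((q/n)^{d-1})$. So its $L^d$ norms are $O(\sqrt{q/n})$.

The added rows form submatrices of the convolutions by $(X_1,\dots,X_q)$ and by $(X_{n-q+1},\dots,X_n)$. Hence $Nv\|\tilde G-\hat G\|_{\rm op}$ is at most the sum of the squared suprema of the two corresponding Fourier sums. By Assumption A, these sums have $L^d$ norms $O(\sqrt q)$ at each frequency.

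The supremum of a trigonometric polynomial of degree $q$ is at most twice its maximum on a grid of $O(q)$ points. Markov's inequality with large $d$ proves (a).

**(b)** With $\tilde\psi_i=\sigma\psi_i/\sqrt v$, we have $z_j=\sum_i\tilde\psi_iw_{j+i}$ and $\|h\|_G=\|\tilde\psi*h\|_2$. Fix a small $\delta>0$. Choose $L$ with $\sum_{i>L}|\tilde\psi_i|\le\delta$, and put $\chi_j^2=w_j^2+\dots+w_{j+L}^2$.

By (15), the covariance matrix of $(w_j,\dots,w_{j+L})$ is at most $(1+\delta)\,{\rm Id}$, except for a bounded number of $j$. For those exceptions, $\chi_j=O_{\mathbb P}(1)$. For the other $j$, Lemma 6 and a $\delta$-net of the sphere give
$$\mathbb P(\chi_j>t)\le C_\delta e^{-(1-3\delta)t^2/2}\qquad(t\le3\sqrt\ell).$$
Hence $\mathbb E[e^{\chi_j^2/2}\mathbf 1_{\chi_j^2\le4\ell}]\le C_\delta n^{6\delta}$. So, with probability tending to one,
$$\max_{j\le2q}\chi_j^2\le4\ell,\qquad\sum_{j\le q}e^{\chi_j^2/2}\le qn^{7\delta}.$$

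Let $h$ have support $I$ of size $k$. Split $\langle z,h\rangle=\sum_i\tilde\psi_i\sum_jh_jw_{j+i}$ into three ranges.

- The terms $i\le L$ contribute at most $(\|h\|_G+\delta\|h\|_2)(\sum_{j\in I}\chi_j^2)^{1/2}$.
- The terms $L<i\le q$ contribute at most $2\delta\|h\|_2\sqrt{k\ell}$.
- The terms $i>q$ contribute $o_{\mathbb P}(1)\|h\|_2$, because $\sum_{i>q}|\tilde\psi_i|(\sum_{j\le q}w_{j+i}^2)^{1/2}\to0$ in $L^1$.

Thus $Y_j=\chi_j^2+C\delta\ell$ satisfies the required inequality, with $C$ independent of $\delta$. Let $\delta\to0$ slowly.

**(c) and (d)** Discard the $O(\ell^4)$ lags that belong to a pair with $E_{ij}>\ell^{-4}$. By (b), $z_j^2\le2\log q+o(\ell)$, so these lags affect none of the claims.

Part 2 of Lemma 6 applies to each remaining lag, and to each remaining pair at distance more than $\ell^2$. By Chebyshev's inequality,
$$\#\{j:|z_j|>t\}=(1+o_{\mathbb P}(1))\,q\Psi(t)$$
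for every sequence $t$ with $q\Psi(t)\ge n^c$. This gives the first claim of (c). Taking $t$ fixed, or $t=T+x/T$ so that $q\Psi(t)\sim k_*e^{-x}$, gives the other limits for compactly supported $g$.

To remove this restriction, work on the event $\max_jz_j^2\le2\ell$. For $t\le3\sqrt\ell$, the expected count above $t$ is at most $2q\Psi(t)$. Moreover $q\Psi(T+x/T)\le Ck_*e^{-x}$ for all $x\ge-T^2$. Under the stated growth conditions, Markov's inequality shows that the normalized sums outside a large compact set are arbitrarily small in probability.

**(e)** The eigenvalues of $G$ are bounded below, so $|G_{ij}|\le1-c$ for $i\ne j$. For the remaining lags, ${\rm Var}((z_i\pm z_j)/2)\le V_0$ for some $V_0\in[1/2,1)$. If $|z_i|$ and $|z_j|$ both exceed $t$, then so does one of $|z_i\pm z_j|/2$.

Choose $\delta_0$ with $(1-\delta_0)^2>V_0$. By Lemma 6, the expected number of pairs in (e) is at most
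$$Cq\ell^2\exp\Big(-\frac{(1-\delta_0)^2T^2}{2V_0}\Big)+O(\ell^6).$$
Since $qe^{-T^2/2}=n^{1/2+o(1)}$, this is at most $n^{1/2-2c}$ for some $c>0$. Markov's inequality completes the proof. ∎
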